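\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{A Short Proof of the Optimal Rate for High-Dimensional
Semi-Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a sparse linear projection from labeled and
unlabeled data when the regression function need not be linear. The main
theorem of Deng, Ning, Zhao and Zhang gives the convergence rate of a
cross-fitted Dantzig selector in this problem. We give a short proof of a
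finite-sample form of that theorem, in which the only quoted result is
Bernstein's inequality for a scalar average. The score is treated as one
sum per fold, and the restricted eigenvalue condition follows from one
union bound and one expectation. We also make precise two constants in the
original statement, and show by examples that this is necessary. Finally,
we obtain the accompanying minimax lower bound by storing the response of a
Gaussian linear model in two covariates.
\end{abstract}

{\bf Key Words:} Cross-fitting; Dantzig selector; Maurey's method; minimax
rate; model misspecification; semi-supervised learning.

\section{Introduction}

In many studies, such as those based on health records, covariates are
collected routinely while each outcome has to be determined by an expert.
One then observes $n$ independent copies $(X_i,Y_i)$ of a pair
$(X,Y)\in\RR^p\times\RR$, and $N$ further independent copies
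$X_{n+1},\dots,X_{n+N}$ of $X$ alone. We write $m=n+N$. The dimension $p$
may far exceed $n$.

Suppose that
\begin{equation}\label{model}
Y=f(X)+\epsilon,\qquad \EE X=0,\qquad \EE f(X)=0,
\end{equation}
where $f$ is unknown and $\epsilon$ is independent of $X$, with mean zero
and variance $\sigma^2$. The target is the vector $\theta^*$ minimizing
$\EE(Y-X^T\theta)^2$. It is characterized by the normal equations
\begin{equation}\label{normal}
\EE[X(Y-X^T\theta^*)]=0 .
\end{equation}
Assume that $\theta^*$ has at most $s$ nonzero entries and that
$\EE(f(X)-X^T\theta^*)^2\le\Phi^2$. \citet{deng} constructed an estimator
whose $\ell_q$ error, for $q=1,2$, is of order
\[
s^{1/q}\Big(\Phi\sqrt{\frac{\log p}{m}}+\sigma\sqrt{\frac{\log p}{n}}\Big)
\]
when the covariates are bounded and $f$ is estimated consistently. Thus the
cost of misspecification is governed by the total sample size. Their main
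theorem (Theorem 3.2 there) also allows an inconsistent estimate of $f$.
They complemented it with a minimax lower bound of the same form, with
$\log(p/s)$ in place of $\log p$.

Our first contribution is a simpler proof of the main theorem. The original
argument splits the score into six sums, bounds them by Nemirovski's
inequality, and imports a restricted eigenvalue (RE) theorem for
sub-Gaussian matrices. Ours needs neither the splitting nor these two
results. It rests on two lemmas, each proved in a few lines, and it gives a
finite-sample bound. Our second contribution is a simpler proof of the
lower bound, in which both terms come from one Gaussian linear model. The
safe and aggregated estimators of \citet{deng} are not considered here.

\subsection{Related work}

Semi-supervised linear regression in fixed dimension was studied by
\citet{cc} and \citet{azriel}. In high dimensions, \citet{chen} and
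\citet{ying} developed inference procedures, and \citet{rb} analyzed a
Dantzig selector for a correctly specified model with missing covariates.
The only earlier proof of the main theorem that we know is the original
one.

Much of the depth of that proof lies in the RE theorem. \citet{zhou}
derived such a theorem from a general bound for empirical processes, and
\citet{rz} reduced it to approximate isometry on low-dimensional subspaces.
The arguments closest to ours are the transfer principle of
\citet[Lemma 5.1]{oliveira} and its version in \citet{lm}. Both use
Maurey's random sampling of coordinates \citep{pisier}, and the averaging
identity in our Lemma~\ref{lem_re} is theirs. They first bound the
quadratic form from below on all sparse vectors, by PAC-Bayesian and VC
methods respectively, and they treat its diagonal separately. We observe
that for sub-Gaussian designs both steps can be skipped. Maurey's random
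vector takes only finitely many values, as in the entropy estimate of
\citet{carl}, and these include all coordinate directions. A union bound
over them supplies everything that the identity needs.

The other ingredients also have precedents. Lemma~\ref{lem_max} is a tail
version of Nemirovski's inequality. Its proof combines truncation, one of
the approaches in \citet{dvvw}, with a quadratic bound on the exponential
in the spirit of \citet{catoni}. The final deterministic step is the usual
one for the Dantzig selector \citep{ct,brt}. Lemma~\ref{lem_gauss} is a
form of the known lower bound for sparse Gaussian regression
\citep{rwy,verzelen}. We prove it with the standard prior of one spike per
block and a chi-square version of Fano's method; see \citet{guntuboyina}.

\subsection{Organization of the paper}

Section~\ref{sec_lower} states the lower bound. Section~\ref{sec_upper}
recalls the estimator and states the main theorem. Complete proofs follow
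in the Supplement. A reader interested only in the main theorem needs
Lemmas~\ref{lem_max} and \ref{lem_re} and Supplement~\ref{pf_main}.

\subsection{Notations}

For a vector $v$, $\norm{v}_q$ is its $\ell_q$ norm, $\norm{v}_0$ is the
number of its nonzero entries, and $v_T$ is its restriction to an index set
$T$. The standard basis vectors are $e_1,e_2,\dots$, and $s^{1/\infty}=1$.
For a function $g$ we put $\norm{g}_2^2=\int g^2\,dP_X$, which is random if
$g$ is. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. A random sign is a
uniform variable on $\{-1,1\}$. Finally, $\Sigma=\EE XX^T$ and
$\hat\Sigma=m^{-1}\sum_{i=1}^mX_iX_i^T$, the smallest eigenvalue of
$\Sigma$ is $\Lambda_{\min}(\Sigma)$, and $L=\log(2p)$.

\section{Minimax Lower Bound by Reduction to a Linear Model}\label{sec_lower}

Let $\cF_{\rm pairwise}$ consist of the polynomials of degree at most two
with no constant term and at most $\bar s$ nonzero coefficients. Let
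$\cF_{\rm additive}$ consist of the sums $\sum_jf_j(x_j)$ with at most
$\bar s$ nonzero terms, each having a Lipschitz derivative. For either
class $\cF$, denote by $\mathcal P_{\Phi,\sigma}(\cF)$ the set of laws
satisfying (\ref{model}) with
\[
f\in\cF,\quad \norm{\theta^*}_0\le s,\quad
\EE(f(X)-X^T\theta^*)^2\le\Phi^2,\quad \Sigma_{jj}=1\ \text{for all }j,\quad
\Lambda_{\min}(\Sigma)\ge C_{\min}.
\]
Here $0<C_{\min}\le1$, since the set is empty for larger $C_{\min}$.

\begin{theorem}\label{thm_lower}
Let $4\le s\le\min(p,\bar s)$ and $1\le q\le\infty$. For either class
$\cF$,
\[
\inf_{\hat\theta}\sup_{P\in\mathcal P_{\Phi,\sigma}(\cF)}
\PP_P\Big[\norm{\hat\theta-\theta^*}_q\ge\frac{s^{1/q}}{240}
\Big(\Phi\sqrt{\frac{\log(p/s)}{m}}+\sigma\sqrt{\frac{\log(p/s)}{n}}\Big)\Big]
>\frac1{40},
\]
where $\hat\theta$ ranges over all functions of the labeled and unlabeled
data.
\end{theorem}

\begin{remark}(Comparison with \citet{deng}).
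As in the original proof, the term in $\Phi$ arises from varying the law of
$X$ with $f$ fixed. We do this by storing a response $W$ in two covariates
proportional to $\sqrt{W_+}$ and $\sqrt{W_-}$, with a random sign. The
difference of their squares recovers $W$ and belongs to both classes. Since
$\Sigma$ is always the identity, no covariance matrix has to be inverted,
and $\theta^*$ can be read off. The original conditions
$s\log(p/s)\le Cn$ and $s\le(n-1)/4$ are not needed.
\end{remark}

\section{Rate of the Optimal Semi-Supervised Estimator}\label{sec_upper}

\subsection{The estimator and the key step}

Following \citet{deng}, divide $\{1,\dots,m\}$ into folds $D_1$ and $D_2$,
each with $n/2$ labeled and $N/2$ unlabeled observations. Let $\hat h^{-j}$
be a square-integrable estimate of $f$, fitted to the labeled data outside
$D_j$, and put
\[
\hat\xi=\sum_{j=1}^2\Big\{\frac1n\sum_{i\in D_j,\,i\le n}
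X_i\big(Y_i-\hat h^{-j}(X_i)\big)+\frac1m\sum_{i\in D_j}X_i\hat h^{-j}(X_i)\Big\}.
\]
Their semi-supervised Dantzig selector is any solution of
\begin{equation}\label{est}
\hat\theta_{SD}\in\arg\min\big\{\norm{\theta}_1:\
\norm{\hat\Sigma\theta-\hat\xi}_\infty\le\lambda\big\}.
\end{equation}
A solution exists because $\hat\xi$ lies in the range of $\hat\Sigma$.

The key step is to collect the score at $\theta^*$ by observation:
\begin{equation}\label{score}
\hat\xi-\hat\Sigma\theta^*=\sum_{j=1}^2\sum_{i\in D_j}w_iX_i,\qquad
w_i=\frac{\hat h^{-j}(X_i)-X_i^T\theta^*}{m}
+\mathbf 1\{i\le n\}\,\frac{Y_i-\hat h^{-j}(X_i)}{n}.
\end{equation}
Given the other fold, the terms in $D_j$ are independent, and their means
add up to zero whatever $\hat h^{-j}$ is. We can therefore bound their sum
in one step. The weights are of the augmented inverse probability type
\citep{rrz}. \citet{deng} display a similar formula when comparing
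(\ref{est}) with a transductive estimator, but do not use it in their
proof.

\subsection{Theoretical property of the estimator}

\begin{assumption}\label{ass}
There are constants $K_2,C_{\min},C_\Sigma>0$ such that the following hold.
\begin{enumerate}
\item[(A1)] The vector $\Sigma^{-1/2}X$ has sub-Gaussian norm at most $K_2$,
$\Lambda_{\min}(\Sigma)\ge C_{\min}$, and $\max_j\Sigma_{jj}\le C_\Sigma$.
\item[(A2)] $\norm{X}_\infty\le K_1$ almost surely.
\item[(A3)] $\EE\epsilon^2=\sigma^2$ and $\EE(f(X)-X^T\theta^*)^2\le\Phi^2$.
\item[(A4)] $\norm{\theta^*}_0\le s$ with $1\le s\le p$ and
$s\log(ep/s)\le c_0m$. Here $c_0=c\,C_{\min}/(36C_\Sigma)$, and $c=c(K_2)$
is the constant in Bernstein's inequality (\ref{bern}).
\end{enumerate}
\end{assumption}

The quantities $K_1,\Phi,\sigma$ and $s$ may vary with the sample size, and
$N$ may be bounded or not. The residuals need only two moments, and the
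largest eigenvalue of $\Sigma$ is unrestricted. Conditions (A1)--(A3) are
those of \citet{deng}. We discuss (A4) in Remark~\ref{rem_const}.

\begin{theorem}\label{thm_main}
Under Assumption~\ref{ass}, put $\Delta=\max_j\norm{\hat h^{-j}-f}_2$ and
\[
\lambda_0=15K_1\sqrt L\Big(\frac{\Phi}{\sqrt m}+\frac{\sigma+\Delta}{\sqrt n}\Big).
\]
With probability at least $1-4/L-2e^{-cm}$, simultaneously for all
$\lambda\ge\lambda_0$,
\begin{equation}\label{finite}
\norm{\hat\theta_{SD}-\theta^*}_q\le 32\,s^{1/q}\lambda/C_{\min},\qquad q=1,2.
\end{equation}
In particular, let $n,p\to\infty$, and suppose that
$\norm{\hat h^{-j}-h}_2=O_p(b_n)$ for $j=1,2$, for some function $h$ and
deterministic $b_n>0$. Write $G_h=\norm{h-f}_2$ and
\[
r=K_1\Big\{\Phi\sqrt{\frac{\log p}{m}}+(\sigma+b_n+G_h)\sqrt{\frac{\log p}{n}}\Big\}.
\]
\begin{enumerate}
\item[(a)] For some tuning parameter with $1\le\lambda/r=O_p(1)$,
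\begin{equation}\label{rate}
\norm{\hat\theta_{SD}-\theta^*}_q=O_p(s^{1/q}r),\qquad q=1,2.
\end{equation}
Also, for each $\alpha>0$ there is a constant $C_\alpha$ such that the
deterministic choice $\lambda=C_\alpha r$ satisfies (\ref{finite}) with
probability at least $1-\alpha-o(1)$.
\item[(b)] If $b_n=o(\sigma+G_h)$, then (\ref{rate}) holds with
$\lambda=23r$. If moreover $G_h=0$ and $K_1=O(1)$, then
\[
\norm{\hat\theta_{SD}-\theta^*}_q=O_p\Big(s^{1/q}\Big\{\Phi\sqrt{\frac{\log p}{m}}
+\sigma\sqrt{\frac{\log p}{n}}\Big\}\Big),\qquad q=1,2.
\]
\end{enumerate}
\end{theorem}

\begin{remark}(Two constants in the original statement).\label{rem_const}
Parts (a) and (b) give the two conclusions of Theorem 3.2 of \citet{deng}.
Their statement leaves two constants implicit, and it is false if either is
read literally.

First, their (A4) is printed as $s\log p/m=O(1)$. Its purpose is to invoke
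an RE theorem that requires $m\ge c_1s\log(p/s)$ for a sufficiently large
$c_1$. Our (A4) is this requirement; the factor $e$ is immaterial, because
the printed condition forces $s=o(m)$. In particular, (A4) holds if
$p\ge3$ and $s\log p/m\le c_0/2$. Supplement~\ref{ex_one} shows that an
arbitrary bound on this ratio is not enough.

Second, they take $\lambda\asymp r$. In general the hypothesis on
$\hat h^{-j}$ is only a bound in probability. The relation
$\lambda\asymp r$ must then be understood in probability as well, or with a
constant depending on the confidence level. Part (a) covers both readings,
and Supplement~\ref{ex_two} shows that no fixed constant works in general.
Part (b) shows that a fixed constant does work in the minimax optimal case.
\end{remark}

\bigskip
\section*{Supplementary Materials}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{S.\arabic{subsection}}

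\subsection{Sub-Gaussian variables and Bernstein's inequality}

The sub-Gaussian norm of a real variable $G$ is
$\sup_{t\ge1}t^{-1/2}(\EE|G|^t)^{1/t}$. That of a vector is the supremum of
the norms of its inner products with unit vectors. We use the following
case of Bernstein's inequality
\citep[Lemma 5.14 and Corollary 5.17]{vershynin}. If $G_1,\dots,G_m$ are
i.i.d.\ real variables with $\EE G_1^2=1$ and sub-Gaussian norm at most
$K_2$, then
\begin{equation}\label{bern}
\PP\Big(\Big|\frac1m\sum_{i=1}^mG_i^2-1\Big|>\frac12\Big)\le2e^{-2cm},
\end{equation}
where $c>0$ depends only on $K_2$.

\subsection{Proofs}

\subsubsection{Preliminary Lemmas}

\begin{lem}\label{lem_max}
Let $V_i$ be finitely many independent random vectors in $\RR^p$ with
$\sum_i\EE V_i=0$ and $\sum_i\EE\norm{V_i}_\infty^2\le\nu^2$. Then
$\norm{\sum_iV_i}_\infty\le5\nu\sqrt L$ with probability at least $1-2/L$.
\end{lem}

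\begin{proof}
We may assume that $\nu>0$ and rescale so that $\nu^2=L$. Put
$B_i=\norm{V_i}_\infty\mathbf 1\{\norm{V_i}_\infty>1\}$ and $B=\sum_iB_i$.
Both $B_i$ and $B_i^2$ are at most $\norm{V_i}_\infty^2$. Hence $B$ has
mean and variance at most $L$, and $\PP(B>2L)\le1/L$ by Chebyshev's
inequality.

If $x$ is a coordinate of $\pm V_i$, then $e^{x-B_i}\le1+x+x^2$. Indeed,
$e^x\le1+x+x^2$ when $x\le1$, and $x\le B_i$ when $x>1$. So for each
coordinate $k$ and each sign, independence gives
\[
\EE\exp\Big(\pm\sum_iV_{ik}-B\Big)
\le\prod_i\big(1\pm\EE V_{ik}+\EE V_{ik}^2\big)
\le\exp\Big(\sum_i\EE V_{ik}^2\Big)\le e^L .
\]
There are $2p=e^L$ such choices. By Markov's inequality and a union bound,
$\PP(\norm{\sum_iV_i}_\infty>B+3L)\le e^{-L}\le1/L$.
\end{proof}

\begin{lem}\label{lem_re}
Under (A1) and (A4), with probability at least $1-2e^{-cm}$,
\[
v^T\hat\Sigma v\ge\tfrac14C_{\min}\norm{v}_2^2
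\quad\text{for all $v$ with }\norm{v}_1\le2\sqrt s\,\norm{v}_2 .
\]
\end{lem}

\begin{proof}
Let $k=1+\lceil16sC_\Sigma/C_{\min}\rceil$, so that
$2s\le k\le18sC_\Sigma/C_{\min}$. Let $U$ be the set of sums of $k$ vectors
from $\{\pm e_1,\dots,\pm e_p\}$, with repetition allowed. By (A4),
\[
|U|\le\binom{2p+k-1}{k}\le\{e(1+2p/k)\}^k\le(ep/s)^{2k}\le e^{cm}.
\]
Put $A=\hat\Sigma-\Sigma/2$, and apply (\ref{bern}) to
$G_i=u^TX_i/(u^T\Sigma u)^{1/2}$ for each nonzero $u\in U$. With
probability at least $1-2e^{-cm}$,
\[
0\le u^TAu\le u^T\Sigma u\qquad\text{for all }u\in U .
\]
Fix a sample with this property. The choice $u=ke_j$ shows that
$A_{jj}\le C_\Sigma$.

Take $v\ne0$ as in the statement, scaled so that $\norm v_1=1$; then
$\norm v_2^2\ge1/(4s)$. Draw $z_1,\dots,z_k$ independently, each equal to
${\rm sign}(v_j)e_j$ with probability $|v_j|$. Each has mean $v$, and their
sum $u$ lies in $U$. Averaging over these draws gives
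\[
0\le\EE_z[u^TAu]=k(k-1)\,v^TAv+k\sum_j|v_j|A_{jj}.
\]
Thus $v^TAv\ge-C_\Sigma/(k-1)\ge-C_{\min}/(16s)\ge-C_{\min}\norm v_2^2/4$.
Adding $v^T\Sigma v/2\ge C_{\min}\norm v_2^2/2$ proves the lemma.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm_main}}\label{pf_main}

\begin{proof}
Fix $j$, condition on the data outside $D_j$, and write $g=\hat h^{-j}$.
The vectors $w_iX_i$, $i\in D_j$, in (\ref{score}) are then independent. By
(\ref{normal}),
\[
\sum_{i\in D_j}\EE[w_iX_i]
=\tfrac12\EE[X(g(X)-X^T\theta^*)]+\tfrac12\EE[X(Y-g(X))]=0 .
\]
By (A2), (A3), Minkowski's inequality and $m\ge n$,
\[
\Big(\sum_{i\in D_j}\EE\norm{w_iX_i}_\infty^2\Big)^{1/2}
\le K_1\Big(\frac{\Phi+\norm{g-f}_2}{\sqrt{2m}}+\frac{\sigma+\norm{g-f}_2}{\sqrt{2n}}\Big)
\le\sqrt2K_1\Big(\frac{\Phi}{\sqrt m}+\frac{\sigma+\norm{g-f}_2}{\sqrt n}\Big).
\]
Apply Lemma~\ref{lem_max}, remove the conditioning, and add the two folds.
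Since $10\sqrt2<15$, we get
$\norm{\hat\xi-\hat\Sigma\theta^*}_\infty\le\lambda_0$ with probability at
least $1-4/L$.

Suppose that this event and the event of Lemma~\ref{lem_re} both occur. Let
$\lambda\ge\lambda_0$, let $\delta=\hat\theta_{SD}-\theta^*$, and let $T$
be the support of $\theta^*$. As $\theta^*$ is feasible in (\ref{est}), we
have $\norm{\hat\Sigma\delta}_\infty\le2\lambda$ and
\[
\norm{\theta^*}_1\ge\norm{\theta^*+\delta}_1
\ge\norm{\theta^*}_1-\norm{\delta_T}_1+\norm{\delta_{T^c}}_1 .
\]
Hence $\norm\delta_1\le2\norm{\delta_T}_1\le2\sqrt s\norm\delta_2$, and
Lemma~\ref{lem_re} yields
\[
\tfrac14C_{\min}\norm\delta_2^2\le\delta^T\hat\Sigma\delta
\le2\lambda\norm\delta_1\le4\lambda\sqrt s\,\norm\delta_2 .
\]
So $\norm\delta_2\le16\sqrt s\lambda/C_{\min}$ and
$\norm\delta_1\le32s\lambda/C_{\min}$, which proves (\ref{finite}).

For the asymptotic claims, put
$t=\max_j\norm{\hat h^{-j}-h}_2/(\sigma+b_n+G_h)$. The triangle inequality
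and $L\le2\log p$ give $\lambda_0\le22(1+t)r$. In (a) we have $t=O_p(1)$.
So we may take $\lambda=\max(r,\lambda_0)$, or choose $C_\alpha$ with
$\limsup\PP\{22(1+t)>C_\alpha\}\le\alpha$. In (b) we have $t=o_p(1)$, so
$\lambda_0\le23r$ with probability tending to one.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm_lower}}

We need the lower bound for Gaussian regression with all hypotheses on one
sphere. Let
\begin{equation}\label{gauss}
W=Z^T\beta+\tau\eta,\qquad Z\sim\mathcal N(0,I_{p-2}),\qquad
\eta\sim\mathcal N(0,1),
\end{equation}
where $Z$ and $\eta$ are independent.

\begin{lem}\label{lem_gauss}
Let $4\le s\le p$, $\tau>0$, $\ell\ge1$ and $1\le q\le\infty$. There is a
finite set $\mathcal B\subset\RR^{p-2}$ of $s$-sparse vectors of equal
Euclidean length with the following property. Every possibly randomized
estimator $\hat\beta$ based on $\ell$ independent copies of $(Z,W)$
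satisfies
\[
\max_{\beta\in\mathcal B}\PP_\beta\Big[\norm{\hat\beta-\beta}_q\ge
\frac{\tau s^{1/q}}{120}\sqrt{\frac{\log(p/s)}{\ell}}\Big]>\frac1{40}.
\]
\end{lem}

\begin{proof}
Choose $k=\lfloor s/2\rfloor\ge2$ disjoint blocks of
$d=\lfloor(p-2)/k\rfloor\ge1$ coordinates. Put $M=2d$, so that $M\ge2$ and
$M\ge(p-2)/k\ge p/s$, and let $\rho=\tau\{\log M/(24\ell)\}^{1/2}$. Let
$\mathcal B$ consist of the $M^k$ vectors having one entry $\pm\rho$ in
each block and zeros elsewhere.

Draw $\beta$ uniformly from $\mathcal B$. Under $\PP$, generate the data
from (\ref{gauss}). Under $\QQ$, generate them independently of $\beta$,
with $W\sim\mathcal N(0,\tau^2+k\rho^2)$ independent of $Z$. For a
bivariate normal law with correlation $\gamma$, the density relative to the
product of its marginals has second moment $1/(1-\gamma^2)$ under that
product, by a Gaussian integral. Applying this to $(Z^T\beta,W)$ gives
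\[
\EE_\QQ(d\PP/d\QQ)^2=(1+k\rho^2/\tau^2)^\ell\le M^{k/24}.
\]

Say that a block is hit if all its entries of $\hat\beta-\beta$ are smaller
than $\rho/2$ in absolute value, and let $H$ be the number of hits. Under
$\QQ$ and given $\hat\beta$, the blocks are hit independently, each with
probability at most $1/M$. Therefore
$\EE_\QQ M^H\le(2-1/M)^k\le M^{2k/3}$, and $\QQ(H>3k/4)\le M^{-k/12}$. By
the Cauchy--Schwarz inequality,
\[
\PP(H>3k/4)\le(M^{-k/12}M^{k/24})^{1/2}\le2^{-1/24}<39/40 .
\]
If $H\le3k/4$, then
$\norm{\hat\beta-\beta}_q\ge(\rho/2)(k/4)^{1/q}\ge\rho s^{1/q}/24$, because
$k\ge s/3$. Since $24\sqrt{24}<120$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
We turn a sample from (\ref{gauss}), with unknown $\beta\in\mathcal B$,
into a semi-supervised sample from a law in
$\mathcal P_{\Phi,\sigma}(\cF)$ with $\theta^*=(0,0,\beta)$. The last $p-2$
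coordinates of any $\hat\theta$ then form a randomized estimator of
$\beta$, to which Lemma~\ref{lem_gauss} applies. Below, $R$ and $R'$ are
independent random signs, drawn afresh for each observation.

If $\sigma>0$, take $(\tau,\ell)=(\sigma,n)$, $X=(R,R',Z)$ and $Y=W$. Here
$f$ is linear and $s$-sparse, and $\Sigma=I_p$. The $N$ unlabeled
observations can be simulated, since their law does not involve $\beta$.

If $\Phi>0$, take $(\tau,\ell)=(\Phi,m)$. The number $a=\EE W_+=\EE W_-$ is
the same for all $\beta\in\mathcal B$. Set
\[
X=\big(R\sqrt{W_+/a},\ R\sqrt{W_-/a},\ Z\big),\qquad f(x)=a(x_1^2-x_2^2).
\]
Then $f$ belongs to both classes and $f(X)=W$. The random sign and the
identity $W_+W_-=0$ give $\EE X=0$ and $\Sigma=I_p$. Consequently
\[
\theta^*=\EE[XW]=(0,0,\beta),\qquad
\EE(f(X)-X^T\theta^*)^2=\EE(\Phi\eta)^2=\Phi^2 .
\]
Label the first $n$ observations by $Y=W+\epsilon$, with simulated
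independent $\epsilon\sim\mathcal N(0,\sigma^2)$.

Lemma~\ref{lem_gauss} now gives each of the two terms separately, with
constant $1/120$; a vanishing term needs no proof. The larger term is at
least half of their sum.
\end{proof}

\subsection{Supplementary Technical Results}

These two examples justify Remark~\ref{rem_const}. They are not used in the
proofs above.

\subsubsection{Counterexample with $s\log p/m=O(1)$}\label{ex_one}

Take $N=n$, $s=1$ and $p=4^m$, so that $s\log p/m=\log4$. Let
$X=(R_1,2R_2,\dots,2R_p)$ with independent random signs $R_k$. Let
$f(x)=nx_1$, $\sigma=1$ and $\hat h^{-j}=h=f$. Then (A1)--(A3) hold with
$K_1=2$ and $\Phi=0$, and with $b_n=1/n$ we have $r=O(1)$.

With probability $1-(1-2^{-m})^{p-1}\to1$, some column $k\ge2$ of the full
design equals twice the first column. Replacing $\theta$ by
$\theta-\theta_1e_1+\theta_1e_k/2$ then preserves $\hat\Sigma\theta$ and
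lowers $\norm\theta_1$ by at least $|\theta_1|/2$. So the first coordinate
of $\hat\theta_{SD}$ vanishes for every $\lambda$, and the error is at
least $n$.

\subsubsection{Counterexample with a fixed tuning constant}\label{ex_two}

Take $N=n$ and $p=\lfloor\log n\rfloor$. Let $X$ be uniform on
$\{-1,1\}^p$, and let $Y\sim\mathcal N(0,1)$ be independent of $X$. Let
$\hat h^{-j}$ be the constant function equal to the first outcome $T_j$ in
its training fold. Assumption~\ref{ass} and the hypothesis on $\hat h^{-j}$
hold for large $n$, with $f=h=0$, $\theta^*=0$, $\Phi=0$ and
$s=\sigma=b_n=K_1=1$. Thus $r=2\sqrt{\log p/n}$.

Fix any $C>0$, suppose that $\lambda\le Cr$, and consider the event
$T_1^2\ge32(C+1)^2$. Its probability is positive and does not depend on
$n$. In (\ref{score}) the weights depend only on the outcomes, and on this
event $n\sum_iw_i^2\ge T_1^2/8\ge4(C+1)^2$. Given the outcomes, the
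coordinates of $\hat\xi=\sum_iw_iX_i$ are i.i.d. Since
$\max_i|w_i|=O_p(\sqrt{\log n}/n)$, the Berry--Esseen theorem shows that
each satisfies $|\hat\xi_k|\ge(C+1)r$ with conditional probability at least
\[
\PP\big(|\mathcal N(0,1)|\ge\sqrt{\log p}\big)-O_p\big(\sqrt{\log n/n}\big)
=p^{-1/2+o(1)}-o_p(1/p).
\]
The number of such coordinates therefore diverges in probability, and each
has $|(\hat\Sigma\hat\theta_{SD})_k|\ge r$. Also, the expected squared
Frobenius norm of $\hat\Sigma-I_p$ is at most $p^2/m\to0$. Hence
$\norm{\hat\theta_{SD}}_2/r\to\infty$ in probability on the event, and
(\ref{rate}) fails.

\end{document}
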